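# A Quasi-Polynomial Approximation Scheme for Wireless Capacity with Power Control and Few Channels in Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In SINR capacity maximization, we are given $n$ links in a metric space and $k$ channels. The task is to select links and give each of them a channel and a power such that all selected transmissions succeed. Kesselheim obtained constant-factor approximations for this problem, first in fading metrics and later in general metrics.

We replace the constant by $1+\varepsilon$, at the price of quasi-polynomial running time, whenever $k$ is at most polylogarithmic in $n$. The algorithm is deterministic. It works in every metric (specified by rational path gains) and for every fixed path-loss exponent $\alpha>0$ and threshold $\beta>0$. It allows link weights and does not relax the threshold.

Assuming the Almost-Exponential Time Hypothesis, the larger running time is unavoidable: in general metrics, no polynomial-time algorithm achieves a constant factor below $2^\alpha$, even for one channel. For unrestricted $k$, we obtain the factor $e/(e-1)+\varepsilon$ in quasi-polynomial time. Each smaller constant than $e/(e-1)$ is NP-hard to achieve for some fixed $\alpha$.

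## 1 Introduction

Wireless transmissions on a common channel disturb each other. How many of them can take place at once depends on the positions of the devices and on the powers they use. The physical interference model captures both aspects: a transmission succeeds if its Signal-to-Interference-plus-Noise Ratio (SINR) reaches a given threshold.

Kesselheim [15] showed that choosing links and powers jointly admits a constant-factor approximation in fading metrics, that is, if $\alpha$ exceeds the doubling dimension. In general metrics he obtained the factor $O(\log n)$, which he later improved to a constant [16]. These constants grow exponentially with $\alpha$. In [15] he asked, for fading metrics, how small the factor can be made and whether there is an approximation scheme.

We study this question without any assumption on the metric. For few channels, the triangle inequality alone is enough to come arbitrarily close to the optimum in quasi-polynomial time. Under a complexity assumption, polynomial time does not suffice.

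### 1.1 Formal Statement of the Problem

Let $\mathcal R$ be a set of $n\ge2$ links. A link $\ell=(s_\ell,r_\ell)$ consists of two distinct nodes of a metric space $(V,d)$ and has a weight $w(\ell)\ge0$. We may assume $|V|\le 2n$. The *path gain* between two nodes is $g(x,y)=d(x,y)^{-\alpha}$, with $g(x,x)=\infty$. A set $\mathcal L\subseteq\mathcal R$ is *admissible* if there are powers $p_\ell>0$ with

$$p_\ell\, g(s_\ell,r_\ell)\ \ge\ \beta\Big(N+\sum_{\ell'\in\mathcal L\setminus\{\ell\}}p_{\ell'}\,g(s_{\ell'},r_\ell)\Big)\qquad\text{for all }\ell\in\mathcal L. \tag{1}$$

Here $N\ge0$ is the ambient noise. As in [15], powers are not bounded. The *$k$ channel capacity maximization problem* asks for $k\le n$ disjoint admissible sets of maximum total weight, together with their powers. The problem of [15] is the case of unit weights.

The numbers $\alpha,\beta>0$ are rational constants. Since we satisfy (1) exactly, we need exact input, and we assume that the weights, the noise and the path gains are given as rational numbers. This covers rational distances with integral $\alpha$, as well as rational points in Euclidean space with even $\alpha$. The length of the input is denoted by $\Lambda$.

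We fix a small $\varepsilon>0$ such that $1/\varepsilon$ is an integer. Hidden constants and degrees of polynomials may depend on $\alpha$, $\beta$ and $\varepsilon$.

### 1.2 Our Results

Our main result (Theorem 8) is a deterministic $(1+\varepsilon)$-approximation for weighted $k$ channel capacity maximization in arbitrary metrics, with running time

$$\Lambda^{O(k\log^{4\alpha+6}n)}.$$

This is quasi-polynomial for $k\le\operatorname{polylog}n$. The same guarantee holds if powers are prescribed or have to be taken from given lists (Theorem 7).

Two lower bounds for general metrics complement the algorithm. Assuming the Almost-Exponential Time Hypothesis, no constant factor below $2^\alpha$ is possible in polynomial time, even for $k=1$ and unit weights. Under the same assumption, an approximation scheme cannot run in time $\Lambda^{(\log\Lambda)^{1-\delta}}$ for any $\delta>0$ (Theorem 9). For unrestricted $k$, repeated use of our algorithm gives the factor $e/(e-1)+\varepsilon$ in quasi-polynomial time (Corollary 10). No smaller constant than $e/(e-1)$ can be achieved in such time for all $\alpha$, unless NP has quasi-polynomial algorithms (Theorem 11).

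The main obstacle is that an optimal solution may satisfy (1) with no slack, so that any rounding destroys it. We create slack by deleting a few random links. We do this twice: once to pay for discretizing the powers, and once to pay for replacing many senders by a small sample.

### 1.3 Related Work

Andrews and Dinitz [3] proved capacity maximization NP-hard. They also gave an $O(\log\Delta)$-approximation in the plane, where $\Delta$ is the ratio of the largest to the smallest link length. The results closest to ours are Kesselheim's constant-factor approximations [15, 16]. Halldórsson and Mitra [12] obtained constant factors in general metrics for fixed monotone sublinear powers. For weighted links with power control, Halldórsson and Tonoyan [13] achieved $O(\log^*\Delta)$ in fading metrics. All these algorithms run in polynomial time.

Less is known about lower bounds, a gap pointed out in both [15] and [13]. With arbitrary gains the problem is as hard as maximum independent set [10]. Bodlaender and Halldórsson [7] derived hardness that is exponential in a generalized path-loss exponent, but in their instances this exponent grows with $n$. Our Theorem 9 concerns each fixed $\alpha$.

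Several of our tools come from other areas. The decomposition in Section 3 is a weighted form of the shell-deletion argument from metric Ramsey theory [6] (see also [18]), combined with standard multiplicative reweighting. Dynamic programming over a recursive decomposition follows Arora [4], and metric partitioning has led to quasi-polynomial schemes for clustering in general metrics [5]. Sampling to sparsify a convex combination goes back at least to Althöfer [2]. Keeping incoming and outgoing summaries of a field is the idea of the fast multipole method [11]. Our lower bounds start from hardness results for densest subgraph [8, 17] and maximum coverage [9, 14].

## 2 Power Levels for Admissible Sets

We first remove the continuous part of the problem. Simply rounding the powers does not work, because two barely compatible links confine the ratio of their powers to an arbitrarily short interval. We show that, after a few deletions, such precision is needed only within groups of constant size. This section does not use the metric.

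**Theorem 1.** *Let $N>0$. In polynomial time one can compute a set $\Pi$ of positive rationals such that every admissible set $\mathcal L$ has a subset of weight at least $(1-2\varepsilon)w(\mathcal L)$ that satisfies (1) with powers from $\Pi$.*

We use the usual matrix form of power control [20]. For links $i\ne j$, let
$$F_{ij}=\frac{\beta\, g(s_j,r_i)}{g(s_i,r_i)},\qquad F_{ii}=0,\qquad u_i=\frac{\beta N}{g(s_i,r_i)}.$$
Restricted to $\mathcal L$, condition (1) reads $p\ge Fp+u$. All vector inequalities are componentwise. If a link set is partitioned into groups, we split its matrix as $F^{\rm in}+F^{\rm out}$, where $F^{\rm in}$ keeps the entries within groups. Put $M=\varepsilon^{-2}$ and $\delta=1/(8M^3)$.

**Proposition 2.** *Let $N>0$ and let $\mathcal L$ be admissible. There are a set $\mathcal L'\subseteq\mathcal L$ of weight at least $(1-2\varepsilon)w(\mathcal L)$, a partition of $\mathcal L'$ into groups of at most $2M$ links, and a positive vector $q$ on $\mathcal L'$ such that*
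$$\big(F^{\rm in}+(1+\delta)F^{\rm out}\big)q<q.$$

*Proof.* Let $p$ be feasible powers for $\mathcal L$ and set $P_{ij}=F_{ij}p_j/p_i$. Each row of $P$ sums to less than $1$. Consider the random walk on $\mathcal L$ that moves from $i$ to $j$ with probability $P_{ij}$ and stops with the remaining probability.

*Choosing the subset.* Mark each link independently with probability $\varepsilon$. Given the marks, let $R_i$ be the expected number of distinct links that the walk from $i$ visits before it meets a marked one. On any fixed trajectory, the $m$th distinct link is counted with probability $(1-\varepsilon)^m$. Hence $\mathbf E[R_i]\le1/\varepsilon$, and $\Pr[R_i>M]\le\varepsilon$ by Markov's inequality.

Let $\mathcal L'$ consist of the unmarked links $i$ with $R_i\le M$. Each link belongs to it with probability at least $1-2\varepsilon$, so we can fix marks for which it has the required weight.

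From now on we restrict $P$ to $\mathcal L'$, so the walk stops instead of leaving $\mathcal L'$. Let $f(i,j)$ be the probability that the walk from $i$ ever visits $j$, with $f(i,i)=1$. The choice of $\mathcal L'$ and the Markov property give
$$\sum_jf(i,j)\le M\qquad\text{and}\qquad f(i,j')\ge f(i,j)f(j,j'). \tag{2}$$

*Forming the groups.* Join $i$ and $j$ by an edge if $f(i,j)f(j,i)\ge1-\frac1{4M}$. The groups are the connected components. Suppose the component of $i$ had more than $2M$ links. Then at least $2M+1$ links $j$, including $i$, would be within $2M$ edges of $i$. Each would satisfy $f(i,j)\ge(1-\frac1{4M})^{2M}\ge\frac12$, contradicting (2).

*Counting steps between groups.* Let $i$ and $j$ lie in different groups. To step from $i$ to $j$ at least $m$ times, a walk from $v$ has to visit $i$ and $j$ alternately, $m$ times each. So the expected number of these steps is at most
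$$\sum_{m\ge1}f(v,i)f(i,j)\big(f(j,i)f(i,j)\big)^{m-1}\le4M f(v,i)f(i,j).$$
Let $c_v$ be the expected number of all steps between groups. Summing over $i$ and $j$ and using (2) yields $c_v\le4M^3$.

Conditioning on the first step shows $c=P^{\rm out}\mathbf 1+Pc$. The vector $x=4M^3\mathbf 1+c$ satisfies $\delta x\le\mathbf 1$. Since $P\mathbf 1<\mathbf 1$, we get
$$Px+\delta P^{\rm out}x<4M^3\mathbf 1+Pc+P^{\rm out}\mathbf 1=x.$$
Thus $q_i=p_ix_i$ is as required. ∎

We can now round the interference that a group receives from outside, and then solve for the powers inside the group exactly.

*Proof of Theorem 1.* Apply Proposition 2 and let $H=F^{\rm in}+(1+\delta)F^{\rm out}$. As $Hq<q$, both $H$ and $F^{\rm in}$ have spectral radius below $1$. So $(I-H)^{-1}$ and $(I-F^{\rm in})^{-1}$ exist and are nonnegative. The vector $q^*=(1+\delta)(I-H)^{-1}u$ satisfies
$$(I-F^{\rm in})q^*=(1+\delta)(F^{\rm out}q^*+u).$$

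Obtain $b$ by rounding each entry of $F^{\rm out}q^*+u$ up to an integral power of $1+\delta$. Set $p'=(I-F^{\rm in})^{-1}b$. Then $0<p'\le q^*$, and therefore
$$p'=F^{\rm in}p'+b\ \ge\ F^{\rm in}p'+F^{\rm out}p'+u.$$
So $p'$ is feasible for $\mathcal L'$.

The entries of $b$ are at least those of $u$, and by Cramer's rule they are at most $2^{\operatorname{poly}(\Lambda)}$. Hence they lie in $\Gamma=\{(1+\delta)^z: z\in\mathbb Z,\ |z|\le\pi(\Lambda)\}$ for a fixed polynomial $\pi$. On a group $G$, the vector $p'$ equals $(I-F_G)^{-1}b_G$, where $F_G$ is the submatrix indexed by $G$.

We therefore enumerate all $G\subseteq\mathcal R$ with $|G|\le2M$ for which $F_G$ is finite and $I-F_G$ is invertible, and all $b_G\in\Gamma^G$. The positive entries of the vectors $(I-F_G)^{-1}b_G$ form $\Pi$. As $M$ is constant, this takes polynomial time. ∎

## 3 Decomposing General Metrics

Next we split the nodes recursively so that the gains across each split nearly have product form. This is the only place where the algorithm needs the triangle inequality.

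Let $h=\lceil\log_{3/2}(2n)\rceil$. A *$K$-hierarchy* on $U\subseteq V$ is a binary tree of depth at most $h$ whose vertices are nonempty subsets of $U$, called *parts*. The root is $U$, the leaves are singletons, and the two children of a part partition it. For any two siblings $A,B$ we require positive functions $a$ on $A$ and $b$ on $B$ with
$$a(x)b(y)\le g(x,y)\le K\,a(x)b(y)\qquad\text{for all }x\in A,\ y\in B. \tag{3}$$
Each value of $a$ and $b$ has to be either $1$ or a path gain. This requirement is symmetric in $A$ and $B$.

**Theorem 3.** *For some integer $K=O(\log^{2\alpha}n)$, one can compute in polynomial time a list of sets $U\subseteq V$, each with a $K$-hierarchy, such that every link has both endpoints in at least a $1-\varepsilon$ fraction of the sets.*

*Proof.* Put $\gamma=\varepsilon/6$, $\lambda=\lceil\log_2(12n^2)\rceil$ and $\tau=\lambda^2/\gamma$. Suppose first that the nodes carry masses $\mu(v)\ge1$ with $\mu(V)\le12n^2$. We construct one set $U$ with $\mu(V\setminus U)\le\gamma\mu(V)$.

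*Deleting shells.* We proceed recursively, starting with $X=V$ and stopping at singletons. Let $D$ be the diameter of $X$, and take two nodes at distance $D$. The balls of radius $D/3$ around them in $X$ are disjoint. So one of them, with center $x$, has mass at most $\mu(X)/2$. Define
$$B_i=\{y\in X: d(x,y)\le iD/(3\tau)\}\qquad\text{for }0\le i\le\tau.$$
Since $(1+\gamma/\lambda)^\tau\ge2^\lambda\ge\mu(V)$, there is an $i<\tau$ with $\mu(B_{i+1})\le(1+\gamma/\lambda)\mu(B_i)$. We delete $B_{i+1}\setminus B_i$ and recurse on $B_i$ and $X\setminus B_{i+1}$. Both sets are nonempty, and their distance exceeds $D/(3\tau)$.

Charge the deleted mass to $B_i$, at most $\mu(v)\gamma/\lambda$ to each node $v$. Whenever a node is charged, the mass of its current set is at least halved. It is thus charged at most $\lambda$ times, and the total deleted mass is at most $\gamma\mu(V)$.

Let $U$ be the set of surviving nodes, and call the survivors of any recursive call a *cluster*. Consider a cluster $C$ and a node $y\in U\setminus C$. The call that separated $y$ from $C$ shows $d(x,y)\ge\operatorname{diam}(C)/(3\tau)$ for all $x\in C$. By the triangle inequality, $d(x',y)\le(1+3\tau)d(x,y)$ for all $x,x'\in C$. So (3) holds between $C$ and $U\setminus C$ with
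$$a=1,\qquad b(y)=\min_{x\in C}g(x,y),\qquad K=\lceil(1+3\tau)^\alpha\rceil.$$

*Balancing.* The tree of clusters may be deep, so we use it only to supply the splits. To split a part $X$ with $|X|\ge2$, start at the cluster $C=U$. While $|C\cap X|>2|X|/3$, move to a child cluster that contains at least half of $C\cap X$. At the end, $|X|/3<|C\cap X|\le2|X|/3$. The children of $X$ are $X\cap C$ and $X\setminus C$. They inherit (3), and the depth is at most $h$.

*Reweighting.* Start with unit masses and run the construction $R=\lceil\ln(2n)/\gamma\rceil$ times. After each run, double the masses of the deleted nodes. The total mass never exceeds $2ne^{\gamma R}\le12n^2$. A node deleted $j$ times satisfies $2^j\le2ne^{\gamma R}\le e^{2\gamma R}$, so $j\le3\gamma R$. A link therefore loses an endpoint in at most $\varepsilon R$ runs.

As $\alpha$ is a fixed rational, all comparisons of distances reduce to comparisons of fixed powers of rational numbers. So the construction takes polynomial time. ∎

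For a part $X$ of depth $j$, let $U=X_0\supset X_1\supset\dots\supset X_j=X$ be the path from the root, and let $Y_i$ be the sibling of $X_i$. We call $Y_1,\dots,Y_j$ the *outer parts* of $X$. They partition $U\setminus X$. A link with both endpoints in $U$ *crosses* $X$ if exactly one endpoint lies in $X$.

**Observation 4.** *At most $2h(1+K/\beta)$ links of an admissible set cross any given part.*

*Proof.* Let $A,B$ be siblings, and suppose $m\ge1$ links of the set have their sender in $A$ and their receiver in $B$. Let $\ell$ minimize $p_\ell a(s_\ell)$ among them. By (1) and (3),
$$Kp_\ell a(s_\ell)b(r_\ell)\ge\beta(m-1)\,p_\ell a(s_\ell)b(r_\ell).$$
Hence $m\le1+K/\beta$. A link crossing $X$ joins $X_i$ and $Y_i$ for some $i\le h$, in one of two directions. ∎

## 4 Selection Algorithm

In this section each link $\ell$ comes with a finite list $\Pi_\ell$ of permitted powers. We write $\Pi$ for their union and count the lists as part of the input. We fix a $K$-hierarchy on a set $U$ and consider only links with both endpoints in $U$.

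By Observation 4, a dynamic program can afford to list the selected links that cross a part. It cannot list all senders that cause interference, so it describes their effect by short sums. Put
$$T=\lceil\varepsilon^{-1}\ln(16hn^2)\rceil,\qquad \xi=\frac1{4hT},\qquad m=\lceil K^2\xi^{-2}\ln(4n)\rceil.$$
The set $\mathcal C$ of *coefficients* consists of

- the numbers $\frac{j}{2h}\,p$ with $p\in\Pi$ and $j\in\{1,\dots,2h\}$, and
- the integral powers of $1+\xi/K$ in $[2^{-c_0\Lambda},2^{c_0\Lambda}]$, for a sufficiently large constant $c_0$.

It has polynomially many elements, each of polynomial length.

Let $Y$ be an outer part of $X$. An *$(X,Y)$-sketch* is a function on $Y$ that is a sum of at most $T+m$ terms $c\cdot g(x,\cdot)$ with $c\in\mathcal C$ and $x\in X$.

A *state* of a part $X$ of depth $j$ has three components.

1. A set $Q$ of at most $2kh(1+K/\beta)$ triples $(\ell,t,p)$. The links $\ell$ are distinct and cross $X$, $t$ is a channel, and $p\in\Pi_\ell$.
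2. An $(X,Y_i)$-sketch $\mathrm{out}_{t,i}$ for each channel $t$ and each $1\le i\le j$. It is meant to bound the signal that $X$ sends into $Y_i$.
3. A $(Y_i,X_i)$-sketch $\mathrm{in}_{t,i}$ for each channel $t$ and each $1\le i\le j$. It is meant to bound the signal arriving from $Y_i$.

A *labeling* assigns a state to each part. It is *valid* if it meets the following conditions for all channels $t$.

At a leaf $\{v\}$:

- **(L1)** Let $\bar p$ be the total power of the triples in $Q$ with channel $t$ and sender $v$. Then $\bar p\,g(v,y)\le\mathrm{out}_{t,i}(y)$ for all $i$ and all $y\in Y_i$.
- **(L2)** If $(\ell,t,p)\in Q$ has receiver $v$, then no triple in $Q$ has channel $t$ and sender $v$, and
$$(1+1/\beta)\,p\,g(s_\ell,v)\ge N+\sum_i\mathrm{in}_{t,i}(v).$$

At a part $X$ of depth $j$ with children $A,B$:

- **(C1)** $Q^A$ and $Q^B$ contain the same triples for links between $A$ and $B$. Their remaining triples together form $Q^X$.
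- **(C2)** For $i\le j$, we have $\mathrm{out}^A_{t,i}+\mathrm{out}^B_{t,i}\le\mathrm{out}^X_{t,i}$ on $Y_i$, and $\mathrm{in}^A_{t,i}=\mathrm{in}^B_{t,i}=\mathrm{in}^X_{t,i}$.
- **(C3)** $\mathrm{in}^A_{t,j+1}=\mathrm{out}^B_{t,j+1}$ and $\mathrm{in}^B_{t,j+1}=\mathrm{out}^A_{t,j+1}$.

The *value* of a labeling is the sum, over all leaves $\{v\}$, of the weights of the links in $Q$ with sender $v$. The algorithm computes a valid labeling of maximum value and outputs the triples that occur in it.

### 4.1 Feasibility and Running Time

Validity forces every sketch to be an upper bound on the true signal. For this reason the output satisfies (1) exactly.

**Theorem 5.** *The triples of a valid labeling form a feasible solution whose weight is the value of the labeling. A valid labeling of maximum value can be computed in time $\Lambda^{O(k\log^{4\alpha+6}n)}$.*

*Proof.* The parts crossed by a link form two paths, leading from the leaves of its endpoints up to a pair of siblings. By (C1), the link occurs either in none of these parts or in all of them, with the same channel and power. So the solution is well defined, and each selected link is counted once in the value.

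By (L1), (C2) and induction from the leaves, $\mathrm{out}^X_{t,i}(y)$ is at least the total signal that $y\in Y_i$ receives on channel $t$ from the selected senders in $X$.

Now let $v$ be the receiver of a selected triple $(\ell,t,p)$. By (C2) and (C3), the sketch $\mathrm{in}_{t,i}$ of $\{v\}$ is the sketch $\mathrm{out}_{t,i}$ of its outer part $Y_i$. The outer parts cover $U\setminus\{v\}$, and $v$ does not send on channel $t$. Thus $\sum_i\mathrm{in}_{t,i}(v)$ bounds the total signal at $v$, including that of $\ell$. Subtracting $p\,g(s_\ell,v)$ from both sides of (L2) gives (1).

We have $T+m=O(\log^{4\alpha+5}n)$. A state contains at most $2kh$ sketches and $O(khK)$ triples, so a part has $\Lambda^{O(k\log^{4\alpha+6}n)}$ states. Every condition involves only a leaf, or a part and its children, and can be checked in polynomial time. Working upwards, we compute the best value of a subtree for each state of its root by trying all pairs of states of the children. ∎

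## 5 Bounding the Approximation Factor

It remains to show that most of an optimal solution can be described by a valid labeling. The reason is as follows. The strongest senders of a part are recorded exactly, and only the weaker ones are sampled. The sampling error is small compared with the signal removed by a random deletion.

Let $\mathcal L_1,\dots,\mathcal L_k$ be a feasible solution with endpoints in $U$ and powers $p_\ell\in\Pi_\ell$. Suppose some of its links are deleted. For a part $X$ and $y\notin X$, let $I_{t,X}(y)$ be the sum of $p_\ell\, g(s_\ell,y)$ over the surviving links of $\mathcal L_t$ with sender in $X$. Let $E_{t,X}(y)$ be the same sum over the deleted links.

**Proposition 6.** *One can delete at most a $2\varepsilon$ fraction of the weight such that the following holds. For each channel $t$, each part $X$ of depth $j\ge1$ and each outer part $Y$ of $X$, there is an $(X,Y)$-sketch $\varphi_{t,X,Y}$ with*
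$$I_{t,X}+\frac{h-j}{h}E_{t,X}\ \le\ \varphi_{t,X,Y}\ \le\ I_{t,X}+\frac{h-j+1}{h}E_{t,X}\qquad\text{on }Y. \tag{4}$$

*Proof.* Consider a choice of $t$, $X$ and $Y$. As $X$ is contained in the sibling of $Y$, (3) provides functions $a$ on $X$ and $b$ on $Y$. The *load* of a link $\ell\in\mathcal L_t$ with sender in $X$ is $z_\ell=p_\ell\,a(s_\ell)$. Sort these links by nonincreasing load and cut the sequence into blocks of $T$ links. Only the last block may be incomplete.

Delete every link independently with probability $\varepsilon$. There are at most $4nh$ pairs $(X,Y)$, and each has at most $n$ blocks over all channels. So the probability that some complete block contains no deleted link is at most $4hn^2e^{-\varepsilon T}\le1/4$. The probability of deleting more than a $2\varepsilon$ fraction of the weight is at most $1/2$. We fix an outcome in which neither event occurs.

Now fix $t$, $X$ and $Y$, and omit these subscripts. Let $\theta_\ell=1$ for surviving links and $\theta_\ell=\frac{2(h-j)+1}{2h}$ for deleted ones. The midpoint of the two bounds in (4) is
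$$\psi(y)=\sum_\ell\theta_\ell\, p_\ell\, g(s_\ell,y).$$
We have to approximate it within $E(y)/(2h)$.

The at most $T$ terms of the first block have coefficients in $\mathcal C$, and we copy them into the sketch. If there are no other links, we are done. Otherwise, call the other links the *tail* and let $Z=\sum_{\ell\in\text{tail}}\theta_\ell z_\ell$. Each tail block is preceded by a complete block. That block contains a deleted link, whose load is at least $1/T$ times the total load of the tail block. So the deleted links have total load at least $Z/T$, and (3) gives
$$E(y)\ge Z\,b(y)/T\qquad\text{for all }y\in Y. \tag{5}$$

Draw $m$ tail links $\ell_1,\dots,\ell_m$ independently, each being $\ell$ with probability $\theta_\ell z_\ell/Z$. The function
$$S(y)=\sum_{i=1}^m\frac{Z}{m\,a(s_{\ell_i})}\,g(s_{\ell_i},y)$$
has the tail's contribution to $\psi(y)$ as its expectation. By (3), $S(y)/(Zb(y))$ is an average of $m$ independent variables in $[1,K]$. Hoeffding's inequality yields
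$$\Pr\big[\,|S(y)-\mathbf E S(y)|>\xi Zb(y)\,\big]\le2e^{-2m\xi^2/K^2}\le\frac1{8n^2}.$$
As $|Y|\le2n$, some sample has error at most $\xi Zb(y)$ for all $y\in Y$.

The coefficients of this sample lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. Rounding them down to powers of $1+\xi/K$ puts them into $\mathcal C$. It changes $S(y)$ by at most $(\xi/K)S(y)\le\xi Zb(y)$. We add the rounded terms to the sketch. By (5), its total error is at most
$$2\xi Zb(y)=\frac{Zb(y)}{2hT}\le\frac{E(y)}{2h}.\qquad∎$$

Randomness is used only to prove that the sketches exist. The algorithm enumerates all of them.

**Theorem 7.** *If each link has to take its power from a given finite list, a solution with at least $1-3\varepsilon$ times the optimal weight can be computed deterministically in time $\Lambda^{O(k\log^{4\alpha+6}n)}$, in any metric.*

*Proof.* We run the algorithm of Section 4 on every hierarchy from Theorem 3 and return the best result. By averaging, one of the sets $U$ retains a $1-\varepsilon$ fraction of the weight of an optimal solution. Apply Proposition 6 to the retained solution $\mathcal L_1,\dots,\mathcal L_k$.

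For each part $X$, let $Q^X$ list the surviving links that cross $X$, with their channels and powers. Observation 4 bounds their number as required. Set
$$\mathrm{out}^X_{t,i}=\varphi_{t,X,Y_i}\qquad\text{and}\qquad\mathrm{in}^X_{t,i}=\varphi_{t,Y_i,X_i}.$$
Conditions (C1), (C3) and the equalities in (C2) hold by construction. The lower bound in (4) gives (L1). If $X$ has depth $j\ge1$ and children $A,B$, then for each outer part $Y$ of $X$,
$$\varphi_{t,A,Y}+\varphi_{t,B,Y}\le I_{t,X}+\frac{h-j}hE_{t,X}\le\varphi_{t,X,Y}.$$
This is the inequality in (C2).

Finally, let $v$ be the receiver of a surviving link on channel $t$. No link of $\mathcal L_t$ has sender $v$, because $\mathcal L_t$ is admissible. The upper bound in (4) gives
$$\sum_i\mathrm{in}_{t,i}(v)\le\sum_i\big(I_{t,Y_i}(v)+E_{t,Y_i}(v)\big).$$
The right-hand side is the total signal at $v$ before the deletion. So (L2) follows from (1) for $\mathcal L_t$.

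The labeling is therefore valid, and its value is at least $(1-\varepsilon)(1-2\varepsilon)$ times the optimum. Theorem 5 completes the proof. ∎

Combining this with the power levels from Section 2 gives our main result.

**Theorem 8.** *For fixed $\alpha,\beta,\varepsilon>0$, weighted $k$ channel capacity maximization with power control has a deterministic $(1+\varepsilon)$-approximation in arbitrary metrics, with running time $\Lambda^{O(k\log^{4\alpha+6}n)}$.*

*Proof.* Let $N>0$. We give every link the list $\Pi$ from Theorem 1, which enlarges the input polynomially. Applied to each channel of an optimal solution, Theorem 1 shows that the lists preserve a $1-2\varepsilon$ fraction of the optimum. So Theorem 7 yields at least $1-5\varepsilon$ times the optimum.

Now let $N=0$. From each optimal set with more than $1/\varepsilon$ links, remove a lightest link. This loses at most an $\varepsilon$ fraction of the weight and makes all remaining constraints of that set strict. After scaling its powers, the set is admissible for noise $1$.

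We guess the other optimal sets, which have at most $1/\varepsilon$ links each. There are $n^{O(k)}$ possibilities. We check each guess and find its powers by linear programming. For the remaining links and channels we run the algorithm with noise $1$, whose output is also feasible without noise. The best result has at least $1-6\varepsilon$ times the optimal weight. Rescaling $\varepsilon$ proves the theorem. ∎

## 6 Limits of Faster Algorithms

We now show that faster algorithms would have consequences for 3SAT. The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every $\delta>0$, no deterministic algorithm decides 3SAT on $\nu$ variables in time $O(2^{\nu^{1-\delta}})$. It is weaker than the Exponential Time Hypothesis and, as explained in [17], is not affected by the recently announced refutation of the latter.

Given an $n$-vertex graph and an integer $q\le n$, the *$\sigma$-gap problem* is to distinguish two cases: the graph has a $q$-clique, or every $q$ vertices span at most $\sigma\binom q2$ edges. We use two consequences of Almost-ETH.

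- **(a)** For $\sigma=2^{-\sqrt{\log_2n}}$, the problem has no polynomial-time algorithm [17, Theorem 1].
- **(b)** There is a constant $\gamma>0$ such that, for $\sigma=1-\gamma$ and every $\delta\in(0,1)$, it has no algorithm with running time $O(n^{(\log n)^{1-\delta}})$. This follows from the reduction of [8], as noted in [17, Section 1].

**Theorem 9.** *Assume Almost-ETH and fix $\alpha,\beta>0$ and $N\ge0$. The following holds for deterministic algorithms for capacity maximization in general metrics, even with $k=1$ and unit weights.*

1. *No constant factor $\rho<2^\alpha$ can be achieved in polynomial time.*
2. *Some constant factor $\rho>1$ cannot be achieved in time $\Lambda^{(\log\Lambda)^{1-\delta}}$ for any $\delta\in(0,1)$.*

*Proof.* We may assume that $q$ exceeds any given constant, since otherwise the gap problem is solved by enumeration. Fix a rational $c\in[2^{-\alpha},1)$. For the first claim, choose it with $c<1/\rho$.

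For each vertex $v$, create a link with $g(s_v,r_v)=\beta cq$. For $u\neq v$, all gains between an endpoint of $u$ and an endpoint of $v$ have the same value $g_{uv}$. It is $c$ if $u$ and $v$ are adjacent, and $1$ otherwise. Distances between different links then lie in $[1,2]$, and for $q\ge1/\beta$ every link has length at most $2$. A triangle containing both endpoints of a link has two equal sides of length at least $1$. So we obtain a metric.

If there is a $q$-clique, its links satisfy (1) with any common positive power $p\ge N/c$. The optimum is then at least $q$.

Now suppose that every $q$ vertices span at most $\sigma\binom q2$ edges. Consider an admissible set of $m\le q$ links, containing $\nu$ ordered pairs of distinct nonadjacent vertices. Constraint (1) gives $\sum_{u\ne v}g_{uv}p_u/p_v\le cq$ for each member $v$. Summing and using $p_u/p_v+p_v/p_u\ge2$, we get
$$c\,m(m-1)+(1-c)\nu=\sum_v\sum_{u\ne v}g_{uv}\le cqm. \tag{6}$$
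To bound $\nu$, extend the set arbitrarily to $q$ vertices.

In case (a), we have $\nu\ge m(m-1)-\sigma q^2$. The left side of (6) is at least $\nu$, so $m(m-1-cq)\le\sigma q^2$. Hence $m\le(c+\sqrt\sigma)q+1$, which is below $q/\rho$ for large $q$.

In case (b), we have $\nu\ge\gamma q(q-1)-2q(q-m)$. Also, (6) gives $(1-c)\nu\le q(q-m+1)$. Together these imply $(1-c)\gamma(q-1)\le3(q-m)+1$. So $m<q/\rho$ for large $q$, where $1/\rho=1-(1-c)\gamma/4$.

In both cases no admissible set has size $q$. Since subsets of admissible sets are admissible, none is larger either. The optimum is thus below $q/\rho$, and a $\rho$-approximation solves the gap problem. As $\Lambda$ is polynomial in $n$, the two claims follow from (a) and from (b) with $\delta/2$. ∎

## 7 Arbitrarily Many Channels

For large $k$, we fill the channels one at a time, each time applying Theorem 8 with one channel to the links not yet selected. The analysis is the standard one for greedy coverage [19].

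**Corollary 10.** *For unrestricted $k$, weighted $k$ channel capacity maximization has a deterministic $(e/(e-1)+\varepsilon)$-approximation in arbitrary metrics, with running time $\Lambda^{O(\log^{4\alpha+6}n)}$.*

*Proof.* Suppose weight $W$ has been collected so far. The unselected links of some optimal channel have weight at least $(\mathrm{OPT}-W)/k$. So the next round gains at least $(1-\varepsilon)(\mathrm{OPT}-W)/k$. After $k$ rounds, $W\ge(1-e^{-(1-\varepsilon)})\mathrm{OPT}$. Rescaling $\varepsilon$ gives the claim. ∎

This factor depends on neither $\alpha$ nor $\beta$. The next theorem shows that it is the best such constant, unless NP has quasi-polynomial algorithms.

**Theorem 11.** *For all $\beta>0$, $N\ge0$ and $1\le\rho<e/(e-1)$, there is an integer $\alpha$ for which approximating $k$ channel capacity maximization within $\rho$ is NP-hard in general metrics. Here $k$ is part of the input and all weights are $1$.*

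*Proof.* We use Feige's theorem [9] in the form stated in [14, Section 2]. For each $\gamma>0$ there are constants $B$ and $B'$ for which the following is NP-hard. Given $B'\kappa$ sets of size $B$ in a universe of $B\kappa$ elements, distinguish whether $\kappa$ sets cover the universe, or any $\kappa$ sets cover at most a fraction $1-(1-1/\kappa)^\kappa+\gamma$ of it. We may assume $\kappa$ is so large that this fraction is at most $1-1/e+2\gamma$. We may also assume that every element lies in some set.

An element lies in $B'$ sets on average. Let $f=\lceil B'/\gamma\rceil\ge2$, and remove the elements that lie in more than $f$ sets. These are at most a $\gamma$ fraction. Then add copies of singleton sets until each remaining element lies in exactly $f$ sets. This does not increase the best coverage.

*A graph.* Let $M=\lceil f^2/\gamma\rceil$. A *label* is a pair $(A,i)$ of a set $A$ and an index $i\in\{1,\dots,M\}$. For each element we create $M^f$ vertices, one for each way of choosing an index for every set containing it. A vertex carries the $f$ chosen labels. Two vertices are adjacent if they share a label.

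A label is carried by at most $BM^{f-1}$ vertices. Two distinct labels are carried jointly by at most $BM^{f-2}$ vertices.

Consider a clique whose members have no common label. Fix a member $u$, and for each label $c$ of $u$ fix a member $v_c$ that does not carry it. Every member shares some label $c$ with $u$ and a different label with $v_c$. So the clique has at most $f^2BM^{f-2}\le\gamma BM^{f-1}$ vertices. In particular, all cliques have size at most $\omega=BM^{f-1}$.

Set $k=\kappa M$. If $\kappa$ sets cover the universe, their $k$ labels define cliques that cover all vertices. There are at least $(1-\gamma)B\kappa M^f$ vertices.

In the other case, take any $k$ cliques. Those without a common label cover at most $\gamma B\kappa M^f$ vertices. For each of the others choose a common label, and let $x_A$ be the fraction of the labels of $A$ that are chosen. Then $\sum_Ax_A\le\kappa$, and these cliques cover at most $M^f\Phi(x)$ vertices, where
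$$\Phi(x)=\sum_{\text{elements }y}\Big(1-\prod_{A\ni y}(1-x_A)\Big).$$

We apply pipage rounding [1]. The function $\Phi$ is monotone, and it is convex when one coordinate is increased and another is decreased at the same rate. So $x$ can be made integral without decreasing $\Phi$ or violating $\sum_A x_A\le\kappa$. Hence $\Phi(x)$ is at most the best coverage by $\kappa$ sets. Altogether, the $k$ cliques cover at most $(1-1/e+3\gamma)B\kappa M^f$ vertices.

*The links.* Create a link of length $2$ for each vertex. Any two senders have distance $2$, and so do any two receivers. For $u\ne v$, let $d(s_u,r_v)$ be $3$ if $u$ and $v$ are adjacent, and $1$ otherwise. Every triangle has a side of length $2$ and two further sides in $[1,3]$, so this is a metric.

Choose an integer $\alpha$ with $\beta2^\alpha>1$ and $\beta\omega(2/3)^\alpha<1$. Two nonadjacent links cannot share a channel, because their constraints would require both $p_u\ge\beta2^\alpha p_v$ and $p_v\ge\beta2^\alpha p_u$. Every clique is admissible with a sufficiently large common power. So the admissible sets are exactly the cliques. The resulting gap $(1-\gamma)/(1-1/e+3\gamma)$ exceeds $\rho$ for small $\gamma$. ∎

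## 8 Conclusions and Open Problems

With at most polylogarithmically many channels, capacity maximization with power control can be approximated arbitrarily well in any metric in quasi-polynomial time. Under Almost-ETH, polynomial-time algorithms cannot achieve a constant factor below $2^\alpha$ in general metrics. The hard instances have unbounded doubling dimension, so this lower bound says nothing about fading metrics.

Several gaps remain. We do not know whether the factor $2^\alpha+\varepsilon$ can be reached in polynomial time for one channel. The exponent of our running time is $O(\log^{4\alpha+6}n)$ for one channel, whereas the lower bound is only nearly logarithmic. Finally, Theorem 11 needs a large $\alpha$. For unrestricted $k$ and small path-loss exponents, a factor below $e/(e-1)$ may be possible.
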